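# Local Causal Structure Learning with Latent Variables in Polynomial Time from the Markov Blanket Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov blanket of a target determines which variables are adjacent to it, even under latent confounding. Known exact procedures for extracting this information take time exponential in the size of the blanket. With latent variables, the blanket can be arbitrarily large in a graph of bounded degree. We show that the exponential cost is avoidable. Let the blanket, together with the target, have $b$ variables, and let the districts of the target and of its children have in-degree at most $k$. We find all adjacencies of the target, its separating sets, and all V-structures in which it is an endpoint with $O(b^{k+4})$ conditional independence tests. Every test stays inside the blanket. Selection bias is allowed, the target may have any number of children, and the rest of the graph is unrestricted. The exponent is optimal up to an additive constant. In contrast, learning the whole marginal graph over the blanket requires $2^{\Omega(b)}$ such tests, even when the true graph has maximum degree three.

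## 1 Introduction

Local causal discovery promises that a question about one variable can be answered at a cost set by its surroundings. Xie et al. (2024) brought this approach to systems with latent variables. They showed that a target $T$ and a member of its Markov blanket can be separated if and only if they can be separated within the blanket. Their MMB-by-MMB algorithm therefore learns a marginal graph over one blanket after another.

This leaves open whether a separating set inside the blanket can be found efficiently. Their complexity analysis counts conditioning sets of size at most the maximum degree, as for the PC algorithm. Under latent confounding, such sets do not suffice.

**Example 1.** Consider the maximal ancestral graph with edges

$$h_m\leftrightarrow\cdots\leftrightarrow h_1\leftrightarrow T\leftrightarrow d\leftrightarrow X\leftrightarrow g_1\leftrightarrow\cdots\leftrightarrow g_m,$$

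$$u_1\to\cdots\to u_m\to X,\qquad v_1\to\cdots\to v_m\to T,$$

and $u_i\leftarrow h_i\leftarrow z_i\to g_i\to v_i$ for $1\le i\le m$. Its maximum degree is four, and $b=3m+5$. On the path from $T$ to $X$ through $h_1,\dots,h_i,z_i,g_i,\dots,g_1$, the only non-collider is $z_i$, and every collider is an ancestor of $T$ or $X$. Hence every set separating $T$ from $X$ contains all the $z_i$. A search of bounded depth keeps a false edge, and a search by increasing size makes $2^{\Omega(b)}$ tests.

For global learning, Claassen et al. (2013) overcame this difficulty with FCI+, which is polynomial on graphs of bounded degree. Their guarantee does not transfer to a blanket, because discarding the outside variables can make the graph dense. Our contributions are as follows.

1. We give an algorithm, Grow-and-Close, that performs the local step exactly with $O(b^{k+4})$ tests inside the blanket (Theorem 2). It rests on a general result: a sparse district can be separated from its non-descendants efficiently, however complicated the rest of the graph is (Theorem 1).
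2. We prove that learning the whole marginal graph over a blanket needs $2^{\Omega(b)}$ tests inside it, even at maximum degree three (Theorem 3). No choice of global learner can therefore make the existing local step both exact and polynomial.
3. We prove that $\Omega_k(b^{k-4})$ tests are necessary under the hypothesis of Theorem 2 (Theorem 4).

## 2 Related Works

**Local learning.** MB-by-MB (Wang et al., 2014) assumes causal sufficiency. Xie et al. (2024), the closest work to ours, removed that assumption, and Li et al. (2026) added selection bias. Further extensions treat cycles (arXiv:2612.36205) and interventional data (arXiv:2612.10686). These works study which features of a local marginal are valid globally. We know of no earlier polynomial bound for computing those features exactly from the blanket under latent confounding.

**Global learning.** FCI is complete (Spirtes et al., 2000; Zhang, 2008) but exponential in the worst case. FCI+ uses $O(n^{2k+4})$ tests on $n$ variables when all degrees are at most $k$. Its argument needs separating sets for all non-adjacent ancestors of a pair. L-MARVEL (Akbari et al., 2021) is exponential in the size of a district together with its parents.

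We borrow two ideas from global learning. Closing a set under minimal separating sets is the *hierarchy* of FCI+, and Lemma 4 is a one-district version of Lemma 7 of Claassen et al. (2013). The sets $\Delta$ below come from the minimal dependences of Claassen and Heskes (2011). Shiragur et al. (2024) and Franquesa Monés et al. (2026) use such sets to grow ancestral sets in DAGs.

**Lower bounds.** Hiding a single separating set is a known technique (Akbari et al., 2021; Zhang et al., 2024). Korhonen et al. (2024) relabel a Markov network so that every test reports dependence. We apply these techniques to the constructions in Appendices A.5 and A.6.

## 3 Preliminaries

### 3.1 Graph Terminology and Notations

**Ancestral graphs.** Let $\mathcal M$ be a maximal ancestral graph (MAG) on a set $O$ of $n$ observed variables (Richardson and Spirtes, 2002). Its edges are directed, bidirected or undirected. An arrowhead at $v$ on an edge from $u$ implies that $v$ is not an ancestor of $u$. The set $\mathrm{Un}$ of endpoints of undirected edges receives no arrowheads. It is empty when there is no selection bias. Every non-adjacent pair is m-separated by some set.

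We write $\mathrm{Pa}$, $\mathrm{Sp}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, spouses, ancestors and descendants. A vertex is its own ancestor and descendant. We also use the following notation.

- $P(v)$ consists of the parents and undirected neighbors of $v$, and $P(S)=\bigcup_{v\in S}P(v)$.
- $\mathrm{In}(v)=P(v)\cup\mathrm{Sp}(v)$ consists of the neighbors of $v$ other than its children. Its size is the *in-degree* of $v$.
- $A(S)=\mathrm{An}(S)\cup\mathrm{Un}$. A set $S$ is *closed* if $A(S)=S$.

**Markov blanket.** A *district* is a connected component of the bidirected edges, possibly a single vertex. The *core* $K(T)$ is the union of the districts of $T$ and of its children. The blanket $\mathrm{MMB}(T)$ consists of the vertices joined to $T$ by a collider path, so

$$\mathrm{MMB}^+(T):=\mathrm{MMB}(T)\cup\{T\}=K(T)\cup P(K(T)).$$

The blanket separates $T$ from all other vertices, and total conditioning finds it with $n-1$ tests (Pellet and Elisseeff, 2008; Akbari et al., 2021).

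**Standard facts.** A walk from $x$ to $y$ is *open* given $Z$ if it does not revisit $x$ or $y$, its colliders lie in $Z$, and its non-colliders lie outside $Z$. Every vertex of a walk lies in $A(S)$, where $S$ consists of its ends and its colliders. We use the following facts (Richardson and Spirtes, 2002; for F3, Tian et al., 1998, and Claassen et al., 2013).

- **F1.** Vertices $x,y\notin Z$ are m-connected given $Z$ if and only if there is an open walk between them. For m-connection it suffices to have any walk whose colliders lie in $\mathrm{An}(Z\cup\{x,y\})$ and whose non-colliders avoid $Z$.
- **F2.** An ancestral graph is maximal if and only if no non-adjacent pair is joined by an *inducing path*, that is, a collider path whose inner vertices are ancestors of its ends.
- **F3.** If $Z$ separates $x$ and $y$, and no single element of $Z$ can be dropped, then $Z\subseteq A(\{x,y\})$.
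- **F4.** If $u$ is m-connected to $y$ given $Z$, and a directed path from $u$ to $v$ avoids $Z\cup\{y\}$, then $v$ is m-connected to $y$ given $Z$. This follows from F1 by extending the walk.

### 3.2 Problem Definition

We assume the Markov and faithfulness conditions and an independence oracle. Thus a test reports $x\perp y\mid Z$ exactly when $Z$ m-separates $x$ and $y$ in $\mathcal M$. The test is *inside* a set $U$ if $\{x,y\}\cup Z\subseteq U$.

**Goal.** We are given $U=\mathrm{MMB}^+(T)$ and a bound $k$ on the in-degrees in $K(T)$. Using only tests inside $U$, we want the neighbors of $T$ and a separating set for each non-neighbor. The algorithm is not told the core or its districts. Throughout, $b=|U|$ and $1\le k\le b$.

## 4 Grow-and-Close Algorithm

**Basic idea.** The algorithm keeps a table of separating sets and assembles new candidates from old ones. To separate a vertex from one outside its district, it grows an ancestral set until that set reaches the second vertex. To separate two vertices of one district, it closes their parents under the table. It never needs to separate two vertices that both lie outside the core, which is where the exponentially hard pairs of Theorem 3 occur.

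A pair is *solved* if it has a table entry $\mathrm{Sep}(u,v)=\mathrm{Sep}(v,u)$. To *try* a set $Z$ for an unsolved pair $u,v\notin Z$ is to test $u\perp v\mid Z$. On success, we delete elements of $Z$ while the independence persists, until no single element can be dropped, and store the result. Adjacent pairs are never solved, and by F3,

$$\mathrm{Sep}(u,v)\subseteq A(\{u,v\})\cap U.\tag{1}$$

All proofs are in Appendix A.

### 4.1 Principle of the Algorithm

In this subsection $U$ is any subset of $O$. Three questions guide the design.

- **Q1.** How can a vertex be separated from one outside its district?
- **Q2.** How can two vertices of one district be separated?
- **Q3.** How can we avoid guessing the parents of both?

We begin with what a parent set reveals. Put $R(v)=\mathrm{De}(\{v\}\cup\mathrm{Sp}(v))$.

**Lemma 1 (Screening).** We have $R(v)\cap A(v)=\{v\}$. A vertex $u\notin P(v)\cup\{v\}$ is separated from $v$ by $P(v)$ if and only if $u\notin R(v)$.

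For Q1, define

$$I(y,Z)=\{u\in U\setminus(Z\cup\{y\}) : y\perp u\mid Z\}.$$

The set $\mathrm{Grow}(y,E_0)$ is built from $E_0$ as follows. Whenever an entry $Z=\mathrm{Sep}(y,u)$ lies in the current set, add $I(y,Z)$. Continue until nothing changes.

**Lemma 2 (Growth).** Let $S\subseteq O$ be closed, let $y\in S\cap U$, and let

$$(A(y)\cap U)\setminus\{y\}\ \subseteq\ E_0\ \subseteq\ (S\cap U)\setminus\{y\}.$$

Suppose that $\{y,u\}$ is solved for every $u\in(S\cap U)\setminus(E_0\cup\{y\})$. Put $E=\mathrm{Grow}(y,E_0)$ and $S'=S\cup\mathrm{An}(E)$. Then $S'$ is closed, and:

1. every vertex of $S'\setminus S$ is separated from $y$ by some entry $\mathrm{Sep}(y,u)\subseteq E$;
2. $S'\cap U=E\cup\{y\}$.

Growth may overshoot $S$, but it still produces the part of a closed set that lies in $U$. That is enough for the next lemma.

**Lemma 3 (Next vertex).** Let $S'$ be closed and $y\in S'$. Let $K$ be the union of the districts of $y$ and of its children in $S'$, and suppose $K\cup P(K)\subseteq U$. If $x\notin S'\cup K$ is not adjacent to $y$ and $\mathrm{Pa}(x)\subseteq S'$, then $(S'\cap U)\setminus\{y\}$ separates $x$ and $y$.

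The answer to Q2 uses separating sets only for pairs that meet a single district.

**Lemma 4 (Closure).** Let $y,w$ be non-adjacent, with $y\notin A(w)$ and $w\notin A(y)$. Let $D$ be the district of $y$, and let

$$\{y,w\}\cup\mathrm{Pa}(y)\cup\mathrm{Pa}(w)\ \subseteq\ C\ \subseteq\ A(\{y,w\}).$$

Suppose that whenever $a\in C\cap D$ and $u\in C\setminus\mathrm{De}(a)$ are non-adjacent and $\{a,u\}\ne\{y,w\}$, some subset of $C$ separates them. Then $C\setminus\{y,w\}$ separates $y$ and $w$.

Guessing both parent sets would double the exponent. To answer Q3, we extract order information from the table. For a solved pair with $Z=\mathrm{Sep}(a,c)$, let

$$\Delta(a,c)=\{u\in U\setminus(Z\cup\{a,c\}) : u\not\perp a\mid Z\ \text{ and }\ u\not\perp c\mid Z\}.$$

The *rank* $\rho(u)$ is the number of solved pairs $\{a,c\}$ with $u\in\Delta(a,c)$.

**Lemma 5 (Rank).** If $u\in\Delta(a,c)$, then $u\notin A(\{a,c\})$, and every descendant of $u$ in $U$ lies in $\Delta(a,c)$. Hence $\rho(u)\le\rho(v)$ whenever $u,v\in U$ and $u\in\mathrm{An}(v)$.

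Finally, put

$$L(y)=\{u\in U : \{u,y\}\text{ is unsolved and }\rho(u)<\rho(y)\}.$$

For a suitably chosen pair $y,w$, the set $L(y)$ will have at most $k$ elements and will contain every parent of $y$ that is not adjacent to $w$.

### 4.2 The Algorithm and Its Correctness

> **Algorithm 1: Grow-and-Close**
>
> **Input:** a set $U$, a target $T\in U$, and a bound $k$.
>
> Start with an empty table. In each pass, go through the rules below until a new entry is stored. Stop after a pass that stores nothing.
>
> **R1.** Try every $Z\subseteq U$ with $|Z|\le k$ for every pair.
>
> **R2.** Try every entry $\mathrm{Sep}(y,u)$ for every pair $\{y,x\}$.
>
> **R3.** For every $y$ and all $P\subseteq Q\subseteq U\setminus\{y\}$ with $|Q|\le k$, put $E(y,P,Q)=\mathrm{Grow}(y,\,Q\cup I(y,P))$. Try this set for every pair $\{y,x\}$.
>
> **R4.** For all $y\ne w$ with $|L(y)|\le k$, all $P\subseteq L(y)$ and all $Q\subseteq U$ with $|Q|\le k$, let $C$ be the smallest superset of $\{y,w\}\cup P\cup Q$ that contains the entry of each of its solved pairs. Try $C\setminus\{y,w\}$ for $\{y,w\}$.
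>
> **R5.** For every set $E(c,P,Q)$ of R3 with $c\ne T$, try $\mathrm{Grow}\big(T,\,(E(c,P,Q)\cup\{c\})\setminus\{T\}\big)$ for every pair $\{T,x\}$.
>
> **Output:** the table.

**Example 2.** In Example 1, apply R3 with $y=T$, $P=\{v_m\}$ and $Q=\{v_m,h_1\}$. By Lemma 1, the initial set is $U\setminus\{T,d,u_m,X\}$. It separates $T$ from $u_m$. Once growth has added $u_m$, it separates $T$ from $X$. A guess of two vertices has produced a separating set of linear size.

**Theorem 1 (One district).** Let $U\subseteq O$ be arbitrary. Let $D$ be a district with $D\cup P(D)\subseteq U$ whose vertices have in-degree at most $k$. Then Algorithm 1 solves every non-adjacent pair $\{y,u\}$ with $y\in D$ and $u\in U\setminus\mathrm{De}(y)$.

Nothing is assumed about vertices outside $D$. Taking $U=O$ and applying the theorem to every district recovers the polynomial learnability of sparse MAGs proved by Claassen et al. (2013). Our main result follows by taking $U$ to be a blanket.

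**Theorem 2 (Polynomial local learning).** Suppose every vertex of $K(T)$ has in-degree at most $k$. On $U=\mathrm{MMB}^+(T)$, Algorithm 1 makes $O(b^{k+4})$ tests, all inside $U$, and runs in time $b^{k+O(1)}$. At termination:

1. A vertex $x\in U\setminus\{T\}$ is adjacent to $T$ if and only if $\{T,x\}$ is unsolved.
2. For a neighbor $a$ of $T$ and a solved pair $\{T,x\}$, the graph contains the V-structure $T\ast\!\!\to a\leftarrow\!\!\ast\,x$ if and only if $a\in\Delta(T,x)$ and $\{a,x\}$ is unsolved.

Here $\ast$ stands for either edge mark.

Distinguishing causes from effects can require further blankets. As in MMB-by-MMB, we keep a waiting list that initially holds $T$. To process a vertex, we find its blanket, run Algorithm 1, and append its unprocessed neighbors to the list. After each step we apply the orientation rules of Zhang (2008) in their usual order, using only edges and non-edges with a processed endpoint. We stop when no edge at $T$ has a circle mark or the list is empty.

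**Corollary 1.** Suppose this procedure processes $r$ vertices $v$, each satisfying the hypothesis of Theorem 2 and $|\mathrm{MMB}^+(v)|\le b$. It returns the edges at $T$, with their marks, exactly as they appear in the global partial ancestral graph. It uses $O(r(n+b^{k+4}))$ tests.

**Remark 1.** This stop rule is conservative, and we make no claim about $r$. Earlier stopping is studied by Xie et al. (2024) and Li et al. (2026). Our result concerns the cost of each step.

### 4.3 Complexity and Lower Bounds

There are at most $\binom b2+1$ passes. In each of R3–R5, the number of choices of $(P,Q)$ is at most

$$2^k\sum_{j\le k}\binom bj\le(2eb/k)^k=O(b^k),$$

with an absolute constant. The sets $I(y,Z)$ needed in a pass cost $O(b^{k+2}+b^3)$ tests. Growth, closure and ranks are then computed in polynomial time with no further tests. Each rule tries $O(b^{k+2})$ candidates, and pruning a successful one costs $O(b^2)$ tests. This proves the bounds in Theorem 2.

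Line 10 of MMB-by-MMB asks for the structure over the entire blanket. That task is exponentially harder.

**Theorem 3 (The whole marginal is hard).** For every $m\ge1$ there is a family of MAGs of maximum degree three, with a common $\mathrm{MMB}^+(T)$ of size $b=2m+5$, for which the following holds. Any algorithm that tests only inside $\mathrm{MMB}^+(T)$, and recovers the skeleton of the marginal MAG on that set with probability at least $2/3$, needs at least $2^m/3$ tests.

Theorem 2 applies to the same graphs with $k=3$. Its dependence on $k$ cannot be substantially improved.

**Theorem 4 (The exponent is optimal).** Fix $k\ge5$. For infinitely many $b$, any algorithm that names one neighbor of $T$ with probability at least $2/3$, on every MAG satisfying the hypothesis of Theorem 2 with $|\mathrm{MMB}^+(T)|=b$, needs $\Omega_k(b^{k-4})$ tests.

Both bounds allow adaptive and randomized algorithms, and neither uses selection bias.

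## 5 Conclusion and Further Work

When the core has in-degree at most $k$, the Markov blanket suffices for finding the neighbors of a target efficiently. The worst-case cost is $b^{k\pm O(1)}$ tests, whatever the rest of the system looks like.

These are oracle results. Conditioning sets can be nearly as large as the blanket, and we have not studied finite-sample behavior. It remains open to determine the additive constant in the exponent, and to decide whether a bound on parents alone, with any number of spouses, is enough.

## References

- Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. Recursive causal structure learning in the presence of latent variables and selection bias. NeurIPS, 2021.
- Claassen, T. and Heskes, T. A logical characterization of constraint-based causal discovery. UAI, 2011.
- Claassen, T., Mooij, J. M., and Heskes, T. Learning sparse causal models is not NP-hard. UAI, 2013.
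- Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- Korhonen, T., Fomin, F. V., and Parviainen, P. Structural perspective on constraint-based learning of Markov networks. arXiv:2403.08562, 2024.
- Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K., and Xie, F. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.
- *Local causal discovery from multiple interventional datasets with latent variables.* arXiv:2612.10686, 2026.
- *Local constraint-based causal discovery in the presence of cycles and latent variables.* arXiv:2612.36205, 2026.
- Pellet, J.-P. and Elisseeff, A. Finding latent causes in causal networks: an efficient approach based on Markov blankets. NeurIPS, 2008.
- Richardson, T. Markov properties for acyclic directed mixed graphs. Scandinavian Journal of Statistics, 2003.
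- Richardson, T. and Spirtes, P. Ancestral graph Markov models. Annals of Statistics, 2002.
- Shiragur, K., Zhang, J., and Uhler, C. Causal discovery with fewer conditional independence tests. arXiv:2406.01823, 2024.
- Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search.* MIT Press, 2000.
- Tian, J., Paz, A., and Pearl, J. Finding minimal d-separators. UCLA technical report, 1998.
- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. UAI, 1990.
- Wang, C., Zhou, Y., Zhao, Q., and Geng, Z. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. Computational Statistics & Data Analysis, 2014.
- Xie, F., Li, Z., Wu, P., Zeng, Y., Liu, C., and Geng, Z. Local causal structure learning in the presence of latent variables. ICML, 2024.
- Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. Artificial Intelligence, 2008.
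- Zhang, J., Shiragur, K., and Uhler, C. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

## A Proofs

Fix a topological order of the directed edges of $\mathcal M$.

### A.1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** Every vertex of $R(v)\setminus\{v\}$ descends from a child or spouse of $v$. It therefore receives an arrowhead and is not an ancestor of $v$. This gives $R(v)\cap A(v)=\{v\}$, and in particular $R(v)\cap P(v)=\emptyset$.

A walk from $v$ to $u$ that is open given $P(v)$ cannot begin with a vertex of $P(v)$, which would be a non-collider. So it enters a child or spouse through an arrowhead. No vertex of $R(v)$ can be a collider on it, so it then follows directed edges and ends in $R(v)$. Conversely, every vertex of $R(v)\setminus\{v\}$ is reached by such a walk. ∎

**Proof of Lemma 2.** The set $S'$ is closed by construction.

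For part 1, we use induction on the order of insertion into $E$. We show that every ancestor $v$ of an inserted vertex $u$ lies in $S$ or is separated from $y$ by an entry of the stated kind. If $u\in E_0$, then $v\in S$. Otherwise $u$ entered as a member of $I(y,Z)$, where the entry $Z$ was already present. Take a directed path from $v$ to $u$. If it meets $y$, then $v\in S$. If it meets $Z$, the induction hypothesis applies. If it meets neither, F4 and $y\perp u\mid Z$ give $y\perp v\mid Z$.

For part 2, clearly $E\cup\{y\}\subseteq S'\cap U$. By part 1, every vertex of $(S'\setminus S)\cap U$ is inserted into $E$. Now take the vertices $u\in(S\cap U)\setminus(E_0\cup\{y\})$ in topological order. By (1), $\mathrm{Sep}(y,u)$ consists of vertices of $E_0$ and proper ancestors of $u$ in $(S\cap U)\setminus\{y\}$. By induction it lies in $E$, so $u$ is inserted. ∎

**Proof of Lemma 3.** Put $E=(S'\cap U)\setminus\{y\}$, and suppose a walk from $y$ to $x$ is open given $E$. It lies in the closed set $S'\cup\{x\}$. Let $v$ be its first vertex after $y$ that is not a collider, where $v=x$ is allowed. Then $v\notin E\cup\{y\}$.

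If $v$ immediately follows $y$, it is a neighbor of $y$ in $S'$. It then lies in $K\cup P(K)\subseteq U$, hence in $E$, a contradiction.

Otherwise, the first collider is a spouse of $y$ or a child of $y$ in $S'$, and consecutive colliders are spouses. So the collider $c$ preceding $v$ lies in $K\cap S'$, and $v$ is a parent or spouse of $c$. Thus $v\in U$, which forces $v=x$. But $x$ is not a parent of $c$, since $x\notin S'$, and not a spouse of $c$, since $x\notin K$. ∎

**Proof of Lemma 4.** Call a walk between two vertices of $C$ a *link* if its non-colliders avoid $C$ and its colliders are ancestors of its ends. By F1, two distinct linked vertices cannot be separated by a subset of $C$.

Suppose a walk from $y$ to $w$ is open given $C\setminus\{y,w\}$. It has an inner vertex, and its second vertex is not a parent of $y$. Since $y\notin\mathrm{Un}$, its first edge has an arrowhead at the second vertex. If it had no collider, it would continue along directed edges and pass through a parent of $w$ as a non-collider. So it has a collider.

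Cutting the walk at its colliders gives a sequence $y=c_0,c_1,\dots,c_r=w$ with three properties:

- $r\ge2$, and the inner terms lie in $C\setminus\{y,w\}$;
- consecutive terms are joined by links;
- both links at each inner term have an arrowhead there.

Choose a sequence with these properties and with $r$ minimal. Its terms are distinct, since the part between two equal inner terms could be cut out. No term lies in $\mathrm{Un}$.

Suppose $r=2$. Then $c_1$ is an ancestor of $y$ or $w$, say of $y$, the other case being symmetric. The link from $y$ to $c_1$ lies in $A(y)$, so its second vertex is a parent of $y$. This vertex lies in $C$ and is not a collider, so it is the end of the link. The link is thus the edge $c_1\to y$, which has no arrowhead at $c_1$. This is a contradiction.

Hence $r\ge3$. No inner term is an ancestor of a term next to it, since otherwise its two links would merge into one link and shorten the sequence. Also, neither $y$ nor $w$ has a proper descendant in $A(\{y,w\})$. So neither of two consecutive terms is an ancestor of the other.

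We have $c_0\in D$. If $c_i\in D$, then $c_i$ and $c_{i+1}$ are adjacent, because they are linked and would otherwise be separated within $C$ by hypothesis. Their edge must be bidirected, so $c_{i+1}\in D$. By induction, $y\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow w$ is a path. It is inducing, contrary to F2. ∎

**Proof of Lemma 5.** Let $Z=\mathrm{Sep}(a,c)$, and concatenate open walks from $a$ to $u$ and from $u$ to $c$. Since $a\perp c\mid Z$, F1 shows that the junction is a collider and that $u\notin\mathrm{An}(Z\cup\{a,c\})$. In particular $u\notin\mathrm{Un}$. Every directed path from $u$ avoids $Z\cup\{a,c\}$, so F4 applies to it for both $a$ and $c$. ∎

### A.2 Proof of Theorem 1

Consider the final table, for which no rule succeeds. Call $(y,u)$ *missed* if $y\in D$, $u\in U\setminus\mathrm{De}(y)$, and the pair is non-adjacent and unsolved. By R1 and Lemma 1, a missed pair has $u\in R(y)$, and hence $u\notin A(y)$. So if both vertices lie in $D$, neither is an ancestor of the other, neither lies in $\mathrm{Un}$, and $(u,y)$ is missed too.

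**Step 1: if $(y,u)$ is missed, then $(y,x)$ is missed for some $x\in D\cap\mathrm{An}(u)$.**

Let $x$ be the topologically first vertex of $\mathrm{An}(u)\cap U$ with $(y,x)$ missed. Put

$$S=(O\setminus R(y))\cup\{y\}\cup(\mathrm{An}(x)\setminus\{x\}).$$

This set is closed and contains $\mathrm{Pa}(x)$. It contains neither $x$ nor a child of $y$.

Take $P=P(y)$, $Q=\mathrm{In}(y)\cap S$ and $E_0=Q\cup I(y,P)$. By Lemma 1, $E_0$ contains $U\setminus R(y)$ and lies in $S$. Any vertex of $S\cap U$ outside $E_0\cup\{y\}$ is a proper ancestor of $x$ that is neither adjacent to $y$ nor a descendant of $y$. By the choice of $x$, its pair with $y$ is solved.

Lemma 2 therefore gives a closed set $S'\supseteq S$ with $S'\cap U=E(y,P,Q)\cup\{y\}$. By part 1 of that lemma, $S'$ contains no child of $y$. By part 1 and R2, it does not contain $x$. If $x\notin D$, Lemma 3 with $K=D$ shows that R3 solves $\{y,x\}$. Hence $x\in D$.

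**Step 2: choice of a pair.**

Suppose some pair is missed. By Step 1, some pair within $D$ is missed. Order $D$ by rank, breaking ties topologically. By Lemma 5, ancestors come first in this order. Let $w$ be the first vertex of $D$ that forms a missed pair with an earlier vertex of $D$, and let $y$ be the first such partner. Put $B=A(\{y,w\})$. We establish three properties.

*(a) The only missed pair within $B$ is $\{y,w\}$.*

Let $(a,u)$ be missed with $a,u\in B$. Step 1 gives a missed pair $(a,x)$ with $x\in D\cap\mathrm{An}(u)$. Both $a$ and $x$ are ancestors of $y$ or $w$, so neither comes after $w$. By the choice of $w$, one of them equals $w$. The other is not an ancestor of $w$, so it is an ancestor of $y$. It equals $y$ by the choice of $y$. Finally $u=x$, since neither $y$ nor $w$ has a proper descendant in $B$.

*(b) $L(y)\subseteq\mathrm{In}(y)$, so $|L(y)|\le k$.*

Let $u\in L(y)$. By Lemma 5, $u\notin\mathrm{De}(y)$. If $u$ were not adjacent to $y$, Step 1 would give a missed pair $(y,x)$ with $x\in D$ and $\rho(x)\le\rho(u)<\rho(y)$. Both vertices would precede $w$, contrary to the choice of $w$.

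*(c) Every parent $p$ of $y$ lies in $L(y)\cup\mathrm{In}(w)$.*

We have $p\in B\cap U$ and $p\notin\mathrm{De}(w)$. If $p$ is adjacent to $w$, it lies in $\mathrm{In}(w)$. Otherwise $\{w,p\}$ is solved, by (a). Its entry $Z$ does not contain $y$, by (1). Now $y\not\perp p\mid Z$ because the two are adjacent, and $y\not\perp w\mid Z$ because R2 fails. Thus $\Delta(w,p)$ contains $y$ but not $p$. By Lemma 5, every set $\Delta$ containing $p$ also contains $y$. Hence $\rho(p)<\rho(y)$, and $p\in L(y)$.

**Step 3: R4 succeeds.**

By (b), R4 considers $P=\mathrm{Pa}(y)\cap L(y)$ and $Q=\mathrm{In}(w)\cap B$. The resulting set $C$ lies in $B$, by (1). It contains $\mathrm{Pa}(w)$, and it contains $\mathrm{Pa}(y)$ by (c). By (a), it contains a separating set for every pair required in Lemma 4. So $C\setminus\{y,w\}$ separates $y$ and $w$, contradicting termination. ∎

### A.3 Proof of Theorem 2

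The cost was bounded in Section 4.3. Theorem 1 applies to every district in $K(T)$.

**Part 1.** Adjacent pairs are never solved, and Theorem 1 covers the non-descendants of $T$. Suppose some proper descendant $x\in U$ of $T$ is non-adjacent to $T$ with $\{T,x\}$ unsolved. Take the topologically first such $x$. Then $x\notin K(T)$, since otherwise R1 would succeed with $\mathrm{Pa}(x)$, by Lemma 1. Let $c$ be the topologically last child of $T$ in $\mathrm{An}(x)$.

We first show that

$$E(c,P(c),\mathrm{In}(c))=U\setminus\mathrm{De}(c).\tag{2}$$

Apply Lemma 2 to $c$, with $S=(O\setminus\mathrm{De}(c))\cup\{c\}$ and $E_0=\mathrm{In}(c)\cup I(c,P(c))$. Its hypotheses follow from Lemma 1 and Theorem 1. A closed set strictly larger than $S$ contains a child of $c$, which cannot be separated from $c$. So $S'=S$, and (2) follows.

By (2), rule R5 considers $\mathrm{Grow}(T,E_0)$ for

$$E_0=\big((U\setminus\mathrm{De}(c))\cup\{c\}\big)\setminus\{T\}.$$

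Now take the closed set $S=(O\setminus\mathrm{De}(c))\cup(\mathrm{An}(x)\setminus\{x\})$. It contains $E_0$, $T$ and $\mathrm{Pa}(x)$, but not $x$. Also $E_0\supseteq(A(T)\cap U)\setminus\{T\}$.

A vertex of $S\cap U$ outside $E_0\cup\{T\}$ is a proper descendant of $c$ and a proper ancestor of $x$. It could be adjacent to $T$ only as a child, which the choice of $c$ excludes. Its pair with $T$ is therefore solved, by the choice of $x$.

Lemma 2 gives a closed $S'\supseteq S$ with $S'\cap U=\mathrm{Grow}(T,E_0)\cup\{T\}$, and $x\notin S'$ because R2 fails. Since $x\notin K(T)$, Lemma 3 shows that R5 solves $\{T,x\}$. This is a contradiction.

**Part 2.** Suppose the V-structure is present. Then $a\notin\mathrm{Sep}(T,x)$, and $a$ is adjacent to both $T$ and $x$. So $a\in\Delta(T,x)$ and $\{a,x\}$ is unsolved.

Conversely, $a\in\Delta(T,x)$ gives $a\notin A(\{T,x\})$, by Lemma 5. So $a$ is a child or spouse of $T$, and $x\notin\mathrm{De}(a)$. By Theorem 1 for the district of $a$, the unsolved pair $\{a,x\}$ is adjacent. Its edge has an arrowhead at $a$, because $a\notin A(x)$. ∎

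### A.4 Proof of Corollary 1

For a processed vertex $v$, Theorem 2 gives all its neighbors and a separating set for each non-neighbor in its blanket. The blanket itself separates $v$ from the remaining vertices. So every edge, non-edge and separating set used by an orientation rule is correct, and every unshielded triple used has had its collider status determined. By soundness of the rules, every inferred mark is invariant.

If no circle remains on the edges at $T$, we are done. If the list is empty, the entire connected component of $T$ has been processed. The rules then find all its invariant marks, by their completeness (Zhang, 2008). Each step costs $n-1+O(b^{k+4})$ tests. ∎

### A.5 Proof of Theorem 3

We check maximality, here and in Example 1 and Appendix A.6, with the following observation.

**Observation.** In an ancestral graph, an inducing path with an inner vertex is bidirected, and the vertex next to each end is a proper ancestor of the other end.

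To see this, let the ends be $p,q$, with neighbors $s,s'$ on the path. The arrowhead at $s$ gives $s\notin\mathrm{An}(p)$, so $s\in\mathrm{An}(q)$. Likewise $s'\in\mathrm{An}(p)\setminus\mathrm{An}(q)$. If $p\to s$, then $s'\in\mathrm{An}(q)$, a contradiction. The other end is symmetric.

**Construction.** Let $Z=\{z_1,\dots,z_m\}$ and $V=Z\cup\{x,y\}$. Give each $v\in V$ a child $a_v$, and join $T$ and all the $a_v$ in a bidirected path. Add directed paths $u_1\to\cdots\to u_m\to x$ and $u'_1\to\cdots\to u'_m\to y$, and edges $s_i\to u_i$ and $s'_i\to u'_i$.

For $S\subseteq Z$, complete the graph $\mathcal M_S$ with

$$s_i\leftarrow z_i\to s'_i\quad(z_i\in S),\qquad s_i\to z_i\leftarrow s'_i\quad(z_i\notin S).$$

Let $\mathcal M_S^+$ have the additional edge $x\leftrightarrow y$.

These graphs are ancestral and have maximum degree three. They are maximal by the Observation, since no vertex with two spouses has a child. In all of them, $U=\mathrm{MMB}^+(T)=\{T\}\cup V\cup\{a_v:v\in V\}$.

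Latent projection onto $U$ preserves m-separation (Verma and Pearl, 1990; Richardson, 2003). It replaces the outside vertices by $x\leftarrow z\to y$ for $z\in S$ and by $x\leftrightarrow z\leftrightarrow y$ for $z\in Z\setminus S$. The set $S$ separates $x$ and $y$ in $\mathcal M_S$, so the marginal skeletons of $\mathcal M_S$ and $\mathcal M_S^+$ differ.

**Answers to a test.** Consider a test $(p,q,W)$ inside $U$, and put $F=W\cup\{p,q\}$. We apply the augmentation criterion (Richardson, 2003) to the projection. It says that $p\perp q\mid W$ exactly when $W$ separates $p$ from $q$ in the undirected graph on $\mathrm{An}(F)$ that joins the ends of every collider path within $\mathrm{An}(F)$.

Let $J=\{v\in V: v\in F\text{ or }a_v\in F\}$. A collider path not contained in $V$ has no inner vertex in $V$. The edges produced by such paths have their ends in $F\cup J$ and are the same in all our graphs. If $J$ avoids $\{x,y\}$, there are no other edges.

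Otherwise $\mathrm{An}(F)\cap V=J\cup S$. For $\mathcal M_S^+$, this set is a clique. The vertices of $S\setminus J$ lie outside $F$ and have no neighbors outside the clique, so deleting them does not change the answer. Hence all the graphs $\mathcal M_S^+$ give the same answers inside $U$.

For $\mathcal M_S$, only the edge $xy$ can be missing from the clique. It is missing only if $J\cap Z\subseteq S$, since any $z\in(J\cap Z)\setminus S$ gives a collider path $x\leftrightarrow z\leftrightarrow y$. Its absence changes the answer only if $S\subseteq W$, since any $z\in S\setminus W$ gives a detour. So the test distinguishes $\mathcal M_S$ from $\mathcal M_S^+$ only if $W\cap Z=S$.

**Counting.** Run the algorithm on the common oracle of the graphs $\mathcal M_S^+$. For each $S$, it must make a test with $W\cap Z=S$ with probability at least $1/3$. Otherwise it could not succeed with probability $2/3$ on both $\mathcal M_S$ and $\mathcal M_S^+$. Summing over $S$ gives at least $2^m/3$ tests in expectation. ∎

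### A.6 Proof of Theorem 4

**Construction.** Let $t=k-4$ and $N\ge6$. For $i\in\mathbb Z_3$, take a directed chain $c^i_1\to\cdots\to c^i_{2N}$, and add the edges

$$c^i_\ell\leftrightarrow c^{i+1}_{\lceil\ell/2\rceil}\qquad(1\le\ell\le2N).$$

Add a complete DAG on $3Nt$ further vertices, partitioned into *blocks* $Z^i_\ell$ of size $t$ for $\ell\le N$. Make every vertex of $Z^i_\ell$ a parent of both $c^i_\ell$ and $c^i_{\ell+N}$. Put $T=c^0_{2N}$.

The graph is ancestral, since no directed path joins different chains. By the Observation, an inducing path with an inner vertex would contain two bidirected edges between the same two chains, occurring in strictly opposite orders along them. This is impossible because $\ell\mapsto\lceil\ell/2\rceil$ is monotone. So the graph is a MAG.

Call $c^i_\ell$ *early* if $\ell\le N$ and *late* otherwise. The early vertices are connected among themselves by bidirected edges, because repeated halving leads to the triangle at $\ell=1$. Every vertex of the graph has an edge with an arrowhead at an early vertex. Thus $K(T)$ consists of all chain vertices, each of in-degree at most $t+4=k$. The set $\mathrm{MMB}^+(T)$ is the whole graph, and $b=3N(t+2)$.

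**Independences are rare.** Suppose $p\perp q\mid W$. Two conditions follow.

1. *$W$ contains the parent block of $p$ or of $q$.* Otherwise each of $p,q$ lies in the complete DAG or has a parent there outside $W$. This gives an open path without colliders.
2. *For some chain, $W$ contains none of its late vertices.* Otherwise all early vertices lie in $\mathrm{An}(W)$. A collider walk through them then connects $p$ and $q$, by F1.

Label the vertices other than $T$ uniformly at random. Fix a test, and condition on the vertices carrying the labels $p$ and $q$. Then $W\setminus\{T\}$ is a uniformly random subset, of some fixed size $s$, of a pool of at least $b-3$ vertices. Each chain has at least $N-3\ge N/2$ late vertices in this pool.

The subset contains a given block with probability at most $(s/(b-3))^t$. Given that it does, it avoids the late vertices of a given chain with probability at most $(1-N/(2b))^{s-t}$. A union bound over two blocks and three chains shows that the test reports independence with probability at most

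$$6\Big(\frac{s}{b-3}\Big)^{t}\exp\Big(-\frac{s-t}{6t+12}\Big)\le C_k\,b^{-t},$$

where $C_k$ does not depend on $s$ or $N$.

**Counting.** Fix the random choices of an algorithm that makes at most $M$ tests, and follow the run in which every answer is "dependent". The actual run departs from it with probability at most $MC_kb^{-t}$. The fixed label that this run outputs belongs to a neighbor of $T$ with probability at most $k/(b-1)$. Averaging over the algorithm's choices, success with probability $2/3$ requires

$$MC_kb^{-t}+\frac{k}{b-1}\ge\frac23.$$

Hence $M=\Omega_k(b^{k-4})$. ∎
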